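# Spare constraints: How many extra rows does constraint replacement need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint replacement tightens a mixed integer program by exchanging a constraint for a valid inequality that dominates it. Unlike a cutting plane, it does not enlarge the formulation. We determine how much space this saves in the worst case. We consider bounded programs with at most $d$ variables and $m$ inequalities whose mixed integer hull is full-dimensional and has at most $m$ facets. We ask how many spare rows must be appended before the hull can be reached by replacements. Trivially, $m$ suffice. We prove that the answer is exactly one for $d=2$, is $\Theta(\sqrt m)$ for $d=3$, and is $\Theta(m)$ for $d\ge4$. For all $2\le d<m$, the saving over the trivial bound is $\Theta(m\log d/d)$. We also give an explicit formulation of a simplex, with $m$ inequalities, on which $(1-\varepsilon)m$ spare rows always leave an integrality gap of $m^{1/4-o(1)}$ or more for some 0/1 objective, for every fixed $\varepsilon>0$.

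**Keywords:** Mixed integer programming, Constraint replacement, Coefficient strengthening, Lower bounds

## 1 Introduction

The set of solutions of a mixed integer linear program (MILP) can be described by many linear systems, and a solver works best with one that is both tight and small. Cutting planes improve tightness at the expense of size. Coefficient reduction and other preprocessing techniques improve it within the existing rows (see Bradley, Hammer and Wolsey [6] and Savelsbergh [12]).

Andersen and Pochet [2] introduced a general operation of the second kind. In a *constraint replacement*, one constraint is exchanged for a valid inequality that dominates it on the LP relaxation. They proved that a formulation in which no coefficient can be strengthened admits no improving replacement. Their motivation is that systems with equally many inequalities can have very different relaxations.

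How far can this approach be taken? The most favorable case is when the mixed integer hull has no more facets than the formulation has rows, so that a perfect formulation fits in the available space. Replacements may still fail to reach it. We therefore append $s$ *spare rows*, initially $0\ge0$, and ask how large $s$ must be. If the hull has at most $m$ facets, then $s=m$ suffices, since we can add all of them as cuts. The difference $m-s$ measures what is gained by reusing rows.

We show (Theorem 1) that the answer depends on the number $d$ of variables. One spare row suffices in the plane. The worst case is of order $\sqrt m$ with three variables, and of order $m$ with four. In general the gain is of order $m\log d/d$. Hence, when $d$ is large, some formulations must almost double in size on the way to a hull that is no larger than they are. We also show (Theorem 2) that a shortage of rows can leave a polynomially large integrality gap. The lower bounds allow any finite number of steps, arbitrary real coefficients and complete knowledge of the hull.

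We know of no earlier bounds on this quantity, but several related questions have been studied. Kaibel and Weltge [9] bound the size of a single formulation. In our examples the first and last formulations are both small, and only the intermediate ones are large. Owen, Kolchinsky and Wolpert [11] study an analogous resource for Markov chains, and show that $n-1$ hidden states suffice to implement any $n\times n$ stochastic matrix in the limit. Their setting resembles the case in which the hull is a simplex. De Berg, Jansen and Mukherjee [4] bound the buffer needed to turn one independent set of a graph into another by the pathwidth. Our schedules in Section 2.2 are reconfigurations of this type, and their result gives another route to the $O(\sqrt m)$ bound. The function $\log d/d$ comes from balanced independent sets in bipartite graphs (see Feige and Kogan [7] and Axenovich et al. [3]). To obtain lower bounds, we must realize suitable set systems by integer programs with few variables, and we must control replacements by arbitrary valid inequalities.

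Consider a formulation

$$P=\{x\in\mathbb R^n: f_k(x)\ge0,\ k\in[m]\},$$

where $[m]=\{1,\dots,m\}$ and the *rows* $f_k$ are rational affine functions. Some or all variables are required to be integer, and $R$ denotes the convex hull of the mixed integer points of $P$. **We assume throughout that $P$ is bounded and $R$ is full-dimensional.** Equations are assumed to have been eliminated. The facets of $R$ are written $\varphi_j(x)\ge0$, $j\in[N]$. A row is *valid* if it is nonnegative on $R$.

Section 2 states the main theorem, gives the upper bounds and relates replacement to matrix factorization. Section 3 contains the lower bounds, and Section 4 the example with a large gap. All proofs are collected in the appendix.

## 2 Theoretical framework

### 2.1 Constraint replacement with spare rows

A *replacement* exchanges one row for a valid row in such a way that the new polyhedron is contained in the old one. We do not require strict containment. Strengthening a right hand side, or a coefficient on a surplus variable, is a special case.

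A redundant row can be replaced by any valid row. Replacement with $s$ spare rows therefore also covers every cutting plane method that deletes only redundant rows and never holds more than $m+s$ rows.

**Definition 1** *The spare number of a formulation is the least $s$ such that, after $s$ rows $0\ge0$ are appended, finitely many replacements lead to a system that defines $R$. We let $s(d,m)$ be the largest spare number of a formulation with $n\le d$ variables, $m$ rows and $N\le m$.*

Since $n<N$, we only need to consider $d<m$.

**Theorem 1** *There is an absolute constant $C$ such that the following hold for all $m\ge3$.*

*(i) $s(2,m)=1$.*

*(ii) $\sqrt m/24-3\le s(3,m)\le16\sqrt m$.*

*(iii) $s(d,m)\ge m/200-28$ for every $d\ge4$.*

*(iv) For $2\le d<m$,*
$$\frac1{16}\cdot\frac{m\ln d}{d}\ \le\ m-s(d,m)\ \le\ C\cdot\frac{m\ln d}{d}.$$

*The lower bounds on $s(d,m)$ already hold for pure integer programs.*

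Theorem 1 follows from Propositions 1, 2 and 3 below.

### 2.2 Upper bounds from a triangulation of the polar

Let $Q$ be the polar of $R$ with respect to an interior point. Its vertices correspond to the facets of $R$, and we identify them with $[N]$. Fix a triangulation of the boundary of $Q$ that uses no new vertices.

**Lemma 1** *After its right hand side has been strengthened, each row $f_k$ is a nonnegative combination of the $\varphi_j$, $j\in S_k$, where $S_k$ is the vertex set of a simplex of the triangulation. In particular, $|S_k|\le n$.*

A *schedule* inserts the facets one at a time, and releases each row $f_k$ at some point after all facets in $S_k$ have been inserted. A released row is redundant and can be overwritten. The *excess* at a given time is the number of insertions minus the number of releases so far. If the excess never exceeds $s$, then $s$ spare rows suffice.

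**Proposition 1** *We have $s(2,m)\le1$ and $s(3,m)\le16\sqrt m$. For $2\le d<m$, we have $s(d,m)\le m-m\ln d/(16d)$.*

### 2.3 A relationship between replacement and nonnegative factorization

For the lower bounds, we record each row by its coefficients on the facets. As in Yannakakis [13], containment of polyhedra then becomes a factorization.

**Definition 2** *Let $A$ be a nonnegative $m\times m$ matrix. An $r$-row chain for $A$ is a finite sequence $G_0,G_1,\dots$ of nonnegative $r\times m$ matrices such that*

*(i) $G_0$ consists of $A$ and $r-m$ zero rows;*

*(ii) consecutive matrices differ in at most one row;*

*(iii) for every $t$, we have $A=W_tG_t$ for some nonnegative matrix $W_t$;*

*(iv) the last matrix contains a positive multiple of every unit vector $e_j$ as a row.*

**Lemma 2** *Let $Q$ be a rational simplicial $n$-polytope with vertex set $[m]$. For $k\in[m]$, let $S_k\ni k$ be the vertex set of a proper face. Then there is $\varepsilon_0>0$ with the following property.*

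*Let $A$ be a nonnegative rational matrix with row supports $S_1,\dots,S_m$, diagonal entries at least $1$ and other entries at most $\varepsilon_0$. There is a pure integer program with $n$ variables, $m$ rows and $N=m$ such that, if its spare number is $s$, then $A$ has an $(m+s)$-row chain.*

Given a chain, let $U_t$ be the set of $j$ for which $G_t$ contains a positive multiple of $e_j$. At most one element enters this set in each step, and the last set is $[m]$.

**Lemma 3** *Suppose the row supports $S_k$ of $A$ satisfy $|S_k\cap S_l|\le1$ for $k\ne l$. Then every $r$-row chain satisfies, for all $t$,*
$$r\ \ge\ |U_t|+|\{k:S_k\not\subseteq U_t\}|.\tag{1}$$
*If $k\in S_k$ for all $k$, the right hand side equals $m+\partial(U_t)$, where $\partial(U):=|\{k\in U:S_k\not\subseteq U\}|$.*

## 3 Effect of the number of variables

Two questions remain.

(a) How large can $\partial$ be forced to become when the sets $S_k$ are faces of a polytope of small dimension?

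(b) What takes the place of Lemma 3 when the sets $S_k$ are too large to have small intersections?

We answer these in Sections 3.1 and 3.2, respectively.

### 3.1 Formulations with two, three and four variables

In the plane we use the edges of a polygon. In dimension three we use alternate triangles of a subdivided octahedron. In dimension four, every triple $\{k,k+1,j\}$ is a face of the cyclic polytope. This allows us to use a cycle with random chords, a familiar source of expansion (see Bollobás and Chung [5]).

**Proposition 2** *For $m\ge3$, we have $s(2,m)\ge1$, $s(3,m)\ge\sqrt m/24-3$ and $s(4,m)\ge m/200-28$.*

### 3.2 Formulations with many variables

Let $d<m$, with $d$ larger than a suitable absolute constant, and put

$$\kappa=\frac d{10^5},\qquad p=\frac\kappa m,\qquad h=\left\lceil\frac{1000\ln\kappa}{p}\right\rceil,\qquad \ell=2\lceil\ln\kappa\rceil+4.$$

Since $h/m\le2000\ln\kappa/\kappa$, we may assume that $602h\le m$, that $\ell\le\kappa/4$ and that $\ln\kappa\ge1$.

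**Lemma 4** *There are sets $S_k\subseteq[m]$, $k\in[m]$, with $k\in S_k$ and $|S_k|\le d/2$, such that $\mathcal S=\{(k,j):j\in S_k\}$ has the following properties.*

*(i) $\mathcal S$ contains no product of two sets of size $\ell$.*

*(ii) If $|I|,|J|\ge2h$, then $\frac14p|I||J|\le|\mathcal S\cap(I\times J)|\le3p|I||J|$.*

*(iii) For every $J$ with $|J|\ge2h$, there is a set $H(J)$ of $2h$ rows such that $|S_k\cap S_l\cap J|\le p|J|/40$ for all distinct $k,l\notin H(J)$. The same holds with rows and columns interchanged.*

We give $A$ generic entries on $\mathcal S$. A factorization of a block of $A$ then needs at least as many nonzero entries as the block has. Genericity arguments of this kind are known for extended formulations (see Fiorini, Rothvoß and Tiwary [8]).

By (iii), a factor shared by two rows contributes few entries to a block, unless one of the two rows is exceptional. The difficulty is that the exceptional rows depend on the columns of the block, and conversely. We therefore construct many blocks, and ensure that no row or column matters in more than a few of them.

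**Lemma 5** *Let $a\ge1$ be an integer, and consider a family of at most $m-3a$ subsets of $[m]$, with repetitions allowed. There are sets $I_1,\dots,I_a\subseteq[m]$ with the following properties.*

*(i) $|I_t|\ge a$, and at most $|I_t|$ members of the family meet $I_t$.*

*(ii) For each $t$, two distinct elements of $I_t$ can be marked in every member that meets $I_t$, in such a way that*
$$\sum_{t=1}^a w_t(k)\le2\quad\text{for all }k\in[m].$$
*Here $|I_t|\,w_t(k)$ is the number of members in which $k$ is marked for $I_t$.*

**Proposition 3** *There is an absolute constant $C$ such that $s(d,m)\ge m-Cm\ln d/d$ for $2\le d<m$.*

## 4 Strengthening a projective plane formulation

The formulations of Lemma 2 lie close to their hulls. We now give one that starts far from its hull and remains far from it.

Consider a projective plane of order $q\ge2$, with $m=q^2+q+1$ points and as many lines. Write $x(L)=\sum_{j\in L}x_j$. The formulation is

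$$\sum_{j=1}^m x_j=1,\qquad x(L)\ge0\ \text{ for every line }L,\qquad x\in\mathbb Z^m.\tag{2}$$

We keep the equation for symmetry; it can be used to eliminate one variable. Adding the constraints for the lines through $j$ gives $qx_j+1\ge0$. Hence the relaxation is bounded and its integer points are the unit vectors. The hull is the standard simplex, with the $m$ facets $x_j\ge0$.

Every nonzero objective $c\in\{0,1\}^m$ has integer maximum $1$. We define the *gap* of a relaxation $P'$ as

$$\max\{c^Tx: c\in\{0,1\}^m,\ x\in P'\}.$$

The maximum over $c$ is essential, because one spare row closes the gap for a single objective known in advance. The gap of (2) is at least $q+1$, since the point with value $1$ on a line and $-1/q$ elsewhere is feasible.

**Theorem 2** *Let $0<\varepsilon\le1$, and let $q$ be sufficiently large in terms of $\varepsilon$. Every formulation obtained from (2) by finitely many replacements, with at most $(1-\varepsilon)m$ spare rows, has gap at least*
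$$\frac{\varepsilon^2\,m^{1/4}}{136\sqrt{\ln m}}.$$

With $m$ spare rows, the gap can be reduced to $1$.

## 5 Concluding Remarks

A small perfect formulation need not be reachable through small formulations. With two or three variables, constraint replacement reaches it with little extra space. With four variables it may need a constant fraction of additional rows, and this fraction tends to one as the number of variables grows.

These are worst case statements, and they do not conflict with the gains on practical instances reported in [2]. We have not optimized the constants, and $C$ is very large. We do not know the best constant in Theorem 1(iii), or whether the exponent $1/4$ in Theorem 2 is best possible.

## Appendix. Proofs

We use the following standard results.

- *Planar separators* [10]. The vertices of a planar graph of order $N$ can be partitioned into $X_1,X_2,Z$, with $|X_i|\le2N/3$, $|Z|\le\sqrt{8N}$ and no edge between $X_1$ and $X_2$.
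- *Steinitz' theorem* [14]. Every simplicial triangulation of the 2-sphere is the boundary complex of a rational 3-polytope.
- *Cyclic polytopes* [14]. For $m>d$, the cyclic $d$-polytope with $m$ vertices is simplicial, can be taken rational, and has every set of at most $d/2$ vertices as a face. For $d=4$, its facets are the unions of two disjoint pairs of cyclically consecutive vertices.
- *Chernoff bounds.* A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$ for $0<\delta<1$, $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge t]\le(e\mu/t)^t$ for $t>\mu$.

PROOF OF LEMMA 1. Choose coordinates with the origin interior to $R$, and scale the facets so that $\varphi_j(x)=1-v_j^Tx$. Then $Q=\mathrm{conv}\{v_j\}$. Replace each row $f$ by $f-\min_Rf$.

A constant row becomes zero. Any other row becomes a positive multiple of $1-v^Tx$ with $\max_{x\in R}v^Tx=1$. Thus $v$ lies on the boundary of $Q$, and hence in a simplex of the triangulation. Writing $v$ as a convex combination of the vertices of that simplex proves the claim. □

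PROOF OF PROPOSITION 1. We first apply Lemma 1. If $n=1$, this already gives $R$.

*Two variables.* Assign each row to an edge $\{j,j+1\}$ of the polygon $Q$ that contains $S_k$. Let $\mu_j$ be the number of rows assigned to this edge. Since $\sum_j(\mu_j-1)=m-N\ge0$, we can rotate the numbering so that $\mu_1+\dots+\mu_i\ge i$ for all $i\le N$. To do so, start just after a minimum of the partial sums of $\mu_j-1$.

Put $\varphi_1$ in the spare row. Suppose $\varphi_1,\dots,\varphi_i$ are present, where $i<N$, and that exactly $i-1$ original rows have been overwritten, all from the first $i-1$ edges. If $\mu_i\ge1$, replace a row of edge $i$ by $\varphi_{i+1}$. This is allowed because $\varphi_i$ and $\varphi_{i+1}$ imply that row. If $\mu_i=0$, the first $i-1$ edges have at least $i$ rows. One of them is still present and is redundant, and we replace it by $\varphi_{i+1}$. By induction, all facets are inserted.

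*Three variables.* The sets $S_k$ are cliques of a planar graph. We claim that any $m'$ cliques, possibly empty, in a planar graph of order $N$ have a schedule with excess at most
$$\max(0,N-m')+16\sqrt N.$$
This is clear for $N=0$. Otherwise, take a separator partition $X_1,X_2,Z$. Each clique meets at most one $X_i$. Assign it to that part, or to either part if it meets neither. Let $\nu_i$ be $|X_i|$ minus the number of cliques assigned to $X_i$, and assume $\nu_1\le\nu_2$.

Insert $Z$. Then run the inductive schedules for $X_1$ and for $X_2$, in this order, with the cliques restricted to these parts. Both $\max(0,\nu_1)$ and $\nu_1+\max(0,\nu_2)$ are at most $\max(0,\nu_1+\nu_2)$, and $\nu_1+\nu_2\le N-m'$. The excess is therefore at most
$$\sqrt{8N}+\max(0,N-m')+16\sqrt{2N/3}.$$
Since $\sqrt8+16\sqrt{2/3}<16$, the claim follows. We apply it with $m'=m\ge N$.

*The general bound.* By repeating facets, we may assume that $N=m$. We first show that
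$$s(d,m)\le m-b,\qquad b=\lfloor\log_2m\rfloor.\tag{3}$$
Insert $m-b$ facets in the spare rows, and subtract their terms from the original rows. Each original row now has a coefficient vector $w_k\in\mathbb R_+^b$.

As long as $\emptyset\ne\operatorname{supp}w_l\subseteq\operatorname{supp}w_k$ for some $k\ne l$, subtract from $w_k$ the largest multiple of $w_l$ that leaves it nonnegative. This is a replacement, and it shrinks a support. At the end, the nonempty supports are distinct and form an antichain. An antichain contains at most one of the $b+1$ sets of a maximal chain, so it has at most $2^b-b\le m-b$ members. Hence at least $b$ rows are zero, and they receive the remaining facets. This proves (3).

If $d>m/2$, then $m\ln d/(16d)\le(\ln m)/8\le b$, and we are done. Otherwise, let $\sigma=\lfloor m\ln d/(8d)\rfloor$, and choose a uniformly random set $J$ of $\sigma$ facets. Each $S_k$ avoids $J$ with probability at least
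$$(1-2\sigma/m)^d\ge e^{-4\sigma d/m}\ge d^{-1/2}.$$
Some $J$ is therefore avoided by at least $m/\sqrt d\ge\sigma$ rows. Insert the facets outside $J$, release those rows, and insert $J$. The excess is at most $m-\sigma$. Together with (3), this gives
$$m-s(d,m)\ge\max(\sigma,1)\ge\frac{m\ln d}{16d}.$$
□

PROOF OF LEMMA 2. Translate $Q$ by a rational vector so that the origin is interior, and let $R$ be a dilate of its polar with integer vertices. Write the facets $\varphi_1,\dots,\varphi_m$ of $R$ with integer coefficients. There are $y_j>0$ such that $\sum_jy_j\varphi_j\equiv1$. Define
$$f_k=\sum_jA_{kj}\varphi_j,\qquad P=\{x:f_k(x)\ge0,\ k\in[m]\}\supseteq R.$$

We first check that $R$ is the integer hull of $P$. Let $x\in P$ and $M=\max(0,-\min_j\varphi_j(x))$. The identity $\sum_jy_j\varphi_j\equiv1$ gives
$$\sum_j\max(0,\varphi_j(x))\le\Gamma(1+M),$$
where $\Gamma$ depends only on $y$. Put $\varepsilon_0=1/(3\Gamma)$. If $M>0$ and $\varphi_k(x)=-M$, then $0\le f_k(x)\le-M+(1+M)/3$, so $M\le1/2$. Hence $P$ is bounded. Since the $\varphi_j$ are integer at integer points, $P\cap\mathbb Z^n\subseteq R$.

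By Farkas' lemma and the same identity, every valid row is a nonnegative combination of the $\varphi_j$. Given a sequence of replacements that reaches $R$, fix one such coefficient vector for each row that occurs. Use the rows of $A$ for the $f_k$, and zero for the spare rows. This defines matrices $G_t$ satisfying (i) and (ii) of Definition 2.

Let $S$ be the vertex set of a proper face of $Q$. By polarity, there is a point of $R$ at which exactly the $\varphi_j$ with $j\in S$ vanish. These functions are linearly independent, because $Q$ is simplicial. It follows that a nonnegative combination of them has only one representation as a nonnegative combination of $\varphi_1,\dots,\varphi_m$ and the constant $1$.

Every system in the sequence implies $f_k\ge0$. So $f_k$ is a nonnegative combination of its rows and of $1$, and uniqueness with $S=S_k$ gives (iii). The last system contains a positive multiple of each $\varphi_j$, and uniqueness with $S=\{j\}$ gives (iv). □

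PROOF OF LEMMA 3. Write $W=W_t$ and $G=G_t$, and let $j\in S_k\setminus U_t$. Since $A_{kj}>0$, there is an $i$ with $W_{ki}G_{ij}>0$. The support of row $i$ of $G$ is contained in $S_k$ and contains $j$. It has at least two elements, since $j\notin U_t$.

The rows obtained for different $k$ are distinct, by the assumption on intersections. They are also distinct from the rows that are multiples of unit vectors, of which there are at least $|U_t|$. This proves (1). If $k\in S_k$ for all $k$, then every $k\notin U_t$ has $S_k\not\subseteq U_t$, which gives the last statement. □

PROOF OF PROPOSITION 2. In each case we specify $Q$ and the faces $S_k$. By Lemmas 2 and 3, it suffices to bound $\partial(U_t)$ from below at one time $t$.

*Two variables.* Let $Q$ be a rational $m$-gon and $S_k=\{k,k+1\}$, with indices modulo $m$. At some time $|U_t|=1$, and then $\partial(U_t)=1$.

*Three variables.* We may assume $m\ge6$. Let $b=\lfloor\sqrt{m-2}/2\rfloor$, and subdivide each face of an octahedron into $b^2$ triangles in the usual way. The vertex set $V$ has $4b^2+2$ elements.

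All degrees are $4$ or $6$. The triangles can therefore be colored black and white so that every edge lies in one triangle of each color. There are $4b^2$ black triangles, any two share at most one vertex, and each vertex lies in at most three. By Hall's theorem, they have distinct representative vertices.

Let $S_k$ be the black triangle represented by $k$, and let $S_k=\{k\}$ for the two remaining vertices. Add $m-|V|$ further vertices by repeatedly placing a vertex inside a triangle that is not black and joining it to the three corners. Put $S_k=\{k\}$ for these vertices as well. Steinitz' theorem supplies $Q$.

At some time, $U=U_t\cap V$ has $2b^2+1$ elements. We claim that at least $b/2$ edges of the subdivided octahedron join $U$ to $V\setminus U$. Suppose not. Pairing the faces across the equator covers $V$ by four $(b+1)\times(b+1)$ square grids, and consecutive grids share a side.

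In each grid, fewer than $b/2$ horizontal lines and fewer than $b/2$ vertical lines meet both $U$ and $V\setminus U$. Since every horizontal line meets every vertical line, all the other lines lie in the same one of these two sets. Call it the main set of the grid. Fewer than $b^2/4$ vertices of the grid lie outside its main set, and fewer than $b/2$ of them lie on any given side. Consecutive grids therefore have the same main set. Hence $U$ or $V\setminus U$ has fewer than $b^2$ elements, a contradiction.

Let $\alpha$ be the number of black triangles contained in $U$, and $\beta$ the number that meet both $U$ and $V\setminus U$. Each of the latter contains two edges of the cut, so $\beta\ge b/4$. Counting incidences gives $3|U|\ge3\alpha+\beta$. Thus
$$\partial(U_t)\ge|U|-\alpha-2\ge b/12-2\ge\sqrt m/24-3.$$

*Four variables.* We may assume $m>5600$. Let $Q$ be the cyclic 4-polytope. Choose $\pi(k)\in[m]$ independently and uniformly, and put $\Delta_k=\{k,k+1,\pi(k)\}$, with indices modulo $m$. Each $\Delta_k$ is a face.

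Call $k$ *bad* if $|\Delta_k\cap\Delta_l|\ge2$ for some $l\ne k$. For a given $l$, this has probability at most $5/m$ if $l=k\pm1$, and at most $4/m^2$ otherwise. The expected number of bad indices is at most $14$. With probability at least $1/2$, there are at most $28$.

Consider the sets $U$ of size $\lfloor m/2\rfloor$ in which fewer than $m/200$ elements $k$ have $k+1\notin U$. Membership in such a set changes fewer than $m/100$ times around the cycle. There are therefore at most $2(100e)^{m/100}\le2e^{0.06m}$ such sets. For each of them, the number of $k\in U$ with $\pi(k)\notin U$ is binomial with mean at least $m/5$. It is smaller than $m/200$ with probability at most $e^{-0.09m}$.

Since $2e^{-0.03m}<1/2$, we can fix $\pi$ with at most $28$ bad indices such that every set $U$ of size $\lfloor m/2\rfloor$ has at least $m/200$ elements $k$ with $\Delta_k\not\subseteq U$. Put $S_k=\{k\}$ if $k$ is bad, and $S_k=\Delta_k$ otherwise. Lemma 3 applies and $|U_0|\le28$. At some time $|U_t|=\lfloor m/2\rfloor$, and then $\partial(U_t)\ge m/200-28$. □

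PROOF OF LEMMA 4. Let $E\subseteq[m]^2$ contain each pair independently with probability $p$. Note that $p<10^{-5}$. Call row $k$ *overfull* if it has more than $2\kappa$ entries in $E$. Put $S_k=\{k\}$ in that case, and $S_k=\{k\}\cup\{j:(k,j)\in E\}$ otherwise. Then $|S_k|\le2\kappa+1\le d/2$. We show that each property fails with probability tending to zero as $d\to\infty$, uniformly in $m$.

(i) An $\ell\times\ell$ product in $\mathcal S$ contains an $\ell/2\times\ell/2$ product that avoids the diagonal, and hence lies in $E$. The expected number of these is at most $(m^2p^{\ell/2})^{\ell/2}$, and
$$m^2p^{\ell/2}=\kappa^2p^{\lceil\ln\kappa\rceil}\le\kappa^{-9}.$$

(ii) For $i\ge h$, there are at most $(em/h)^i\le\kappa^i$ subsets of size $i$. If $|I|=i\ge h$ and $|J|=j\ge h$, then $|E\cap(I\times J)|$ lies outside $[pij/2,\,2pij]$ with probability at most
$$2e^{-pij/8}\le2e^{-ph(i+j)/16}\le2\kappa^{-60(i+j)}.$$
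A union bound excludes this for all such $I$ and $J$.

The expected number of overfull rows is at most $me^{-\kappa/3}$, and $h\ge m/\kappa$. By Markov's inequality, we may assume that there are at most $h$. Removing them from a set $I$ of size at least $2h$ leaves at least half of it, which gives the lower bound. The diagonal adds at most $|I|\le p|I||J|$ entries, which gives the upper bound.

(iii) Call two rows a *heavy pair* for $J$ if they have at least $p|J|/50$ common entries of $E$ in the columns $J$. A given pair is heavy with probability at most
$$(50ep)^{p|J|/50}\le p^{p|J|/100}.$$
Disjoint pairs are independent. So $h$ given disjoint pairs are all heavy with probability at most
$$p^{10|J|\ln\kappa}\le m^{-5|J|},$$
where we used $2\ln\kappa\ln(1/p)\ge\ln\kappa+\ln(1/p)=\ln m$. For each size of $J$, there are at most $m^{3|J|}$ choices of $J$ and the pairs. By a union bound, we may assume that no $J$ has $h$ disjoint heavy pairs.

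Let $H(J)$ consist of the rows in a maximal family of disjoint heavy pairs, extended arbitrarily to size $2h$. For distinct $k,l\notin H(J)$, allowing for the diagonal,
$$|S_k\cap S_l\cap J|\le p|J|/50+2\le p|J|/40.$$
This argument only uses that $\mathcal S$ lies in the union of $E$ and the diagonal. It therefore applies to columns as well. □

PROOF OF LEMMA 5. Let $\delta(I)$ be $|I|$ minus the number of members that meet $I$. We construct the sets in order. At stage $t$, let
$$Z=\Big\{k:\sum_{u<t}w_u(k)\ge1\Big\}.$$
Each earlier stage has $\sum_kw_u(k)\le2$ by (i). Hence $|Z|\le2a$ and $\delta([m]\setminus Z)\ge a$.

Let $I_t$ be an inclusion-minimal subset of $[m]\setminus Z$ with $\delta(I_t)\ge a$. Then (i) holds. No member meets $I_t$ in exactly one element, since deleting that element would not decrease $\delta$. We can therefore mark two elements of $I_t$ in every member that meets it. We have $w_t(k)\le1$ for all $k$, and $w_t(k)=0$ for $k\in Z$. Thus no sum $\sum_tw_t(k)$ ever exceeds $2$. □

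PROOF OF PROPOSITION 3. For bounded $d$, the claim is trivial if $C$ is large enough. We may therefore use the parameters of Section 3.2 and the sets of Lemma 4. These sets are faces of the cyclic $d$-polytope with $m$ vertices, so Lemma 2 applies.

*Choice of $A$.* We choose $A$ with support $\mathcal S$, as in Lemma 2, with the following property.

(∗) For all $I,J\subseteq[m]$, the two factors in any factorization of the block $A_{I\times J}$ have at least $|\mathcal S\cap(I\times J)|$ nonzero entries in total.

Suppose (∗) fails. After unused inner indices are deleted, there are finitely many possibilities for $I$, $J$ and the zero patterns of the factors. In each of them, the entries of $A$ on $\mathcal S\cap(I\times J)$ are fixed polynomials in a smaller number of parameters. They therefore satisfy a fixed nonzero polynomial equation. Finitely many such equations cannot cover the rational points of a nonempty open subset of $\mathbb R^{\mathcal S}$. Hence a suitable $A$ exists.

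*A property of factorizations of $A$.* Call a nonzero vector *narrow* if it has fewer than $\ell$ nonzero entries, and *wide* otherwise. Put $a=200h$. We claim that there is no nonnegative factorization $A=WG$ in which $G$ has at most $m-3a$ narrow rows and at most $m-3a$ wide rows.

Suppose there is one. Let $K_i$ be the support of column $i$ of $W$, and $T_i$ the support of row $i$ of $G$. Then $K_i\times T_i\subseteq\mathcal S$. By Lemma 4(i), $|K_i|<\ell$ when row $i$ is wide.

Apply Lemma 5 to the sets $K_i$ with $i$ wide, obtaining $I_1,\dots,I_a$ and weights $w_t$. Apply it also to the sets $T_i$ with $i$ narrow, obtaining $J_1,\dots,J_a$.

Fix $I=I_t$ and $J=J_u$. Restrict the factorization to $I\times J$, keeping only the indices $i$ for which $K_i$ meets $I$ and $T_i$ meets $J$. Such an index contributes $|K_i\cap I|+|T_i\cap J|$ nonzero entries. Let $D_{tu}$ and $D'_{tu}$ be the total contributions of the wide and the narrow indices.

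At most $|I|$ wide indices are kept. If $k,l$ are the marked elements of $K_i$, then $T_i\subseteq S_k\cap S_l$. If neither lies in $H(J)$, then $|T_i\cap J|\le p|J|/40$. If, say, $k\in H(J)$, we use $|T_i\cap J|\le|S_k\cap J|$. It follows that
$$\frac{D_{tu}}{p|I||J|}\le\frac{\ell}{p|J|}+\frac1{40}+\sum_{k\in H(J)}w_t(k)\,\frac{|S_k\cap J|}{p|J|}.$$

By Lemma 4(ii), $\sum_{k\in H(J)}|S_k\cap J|\le6ph|J|$. Now average over $t$, with $u$ fixed. By Lemma 5(ii), the average of the right hand side is at most
$$\frac{\ell}{pa}+\frac1{40}+\frac{12h}{a}\le0.001+0.025+0.06<\frac18.$$

Interchanging rows and columns gives the same bound for the average of $D'_{tu}/(p|I_t||J_u|)$ over $u$, with $t$ fixed. Hence some pair $(t,u)$ satisfies
$$D_{tu}+D'_{tu}<\tfrac14p|I_t||J_u|\le|\mathcal S\cap(I_t\times J_u)|.$$
This contradicts (∗), and proves the claim.

*Application to chains.* Consider an $r$-row chain for $A$. The matrix $G_0$ has fewer than $2h$ narrow rows. Otherwise, Lemma 4(ii) with $J=[m]$ would give $\ell>\kappa/4$. The last matrix has at least $m$ narrow rows, and the number of narrow rows changes by at most one in each step.

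Since $2h\le m-3a$, some $G_t$ has exactly $m-3a$ narrow rows. By the claim, it has more than $m-3a$ wide rows. Thus $r>2m-1200h$. Lemma 2 gives $s(d,m)>m-1200h$, and $h\le2\cdot10^8\,m\ln d/d$. □

PROOF OF THEOREM 2. On the hyperplane $\sum_jx_j=1$, every affine function has a unique expression $g^Tx$, and it is valid exactly when $g\ge0$. Let $A$ be the incidence matrix of the plane, and let $G_t$ be the matrix of rows after $t$ replacements. It has $r\le(2-\varepsilon)m$ rows.

By Farkas' lemma, $A=W_tG_t$ with $W_t\ge0$. No constant term occurs, because each $x(L)$ vanishes at some unit vector. Two lines share exactly one point, so the proof of (1) applies to every $G_t$.

*Many facets are always missing.* For a nonempty set $V$ of $v$ points, put $\mu=(q+1)v/m$. We use the standard variance identity for projective planes (see Alon [1]). Counting pairs of points gives
$$\sum_L(|L\cap V|-\mu)^2=v^2+qv-\frac{(q+1)^2v^2}{m}\le qv.$$
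Call a line *thin* if $|L\cap V|<\mu/2$. If $v\ge\varepsilon m/2$, the number of thin lines is at most
$$4qv/\mu^2\le4qm/v\le8q/\varepsilon.\tag{4}$$

The set $[m]\setminus U_t$ is initially $[m]$ and loses at most one element in each step. If its size were ever $\lceil\varepsilon m/2\rceil$, then (1) and (4) would give
$$r\ge2m-\lceil\varepsilon m/2\rceil-8q/\varepsilon>(2-\varepsilon)m$$
for large $q$. Hence, in the formulation under consideration, $V=[m]\setminus U_t$ has size $v\ge\varepsilon m/2$.

*A large subspace of directions.* We consider only points supported on $V$. Rows with a single nonzero entry vanish at such points. Set aside one of these rows for each element of $U_t$.

A row *belongs* to $L$ if its support has at least two elements and lies in $L$. Each row belongs to at most one line. Let $r_L$ be the number of rows belonging to $L$, so that $\sum_Lr_L\le2m$.

Suppose $L$ meets $V$. On the coordinates in $V$, the incidence vector of $L$ is a nonnegative combination of the rows belonging to $L$. Choose the term of this combination with the largest sum over $V$. Call the corresponding row $g_L$ the *leader* of $L$, and scale it so that its multiplier is $1$. Then
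$$g_L^T\mathbf 1_V\ge|L\cap V|/r_L.\tag{5}$$

Call a row *extra* if it is neither set aside nor a leader. By (4), the number of extra rows is at most
$$(2-\varepsilon)m-(m-v)-(m-8q/\varepsilon)=v-\varepsilon m+8q/\varepsilon.$$
Call a line *bad* if it is thin or $r_L>8/\varepsilon$. There are at most $8q/\varepsilon+\varepsilon m/4$ bad lines.

Let $Z$ be the space of vectors $z$ supported on $V$ such that $\sum_jz_j=0$, $g^Tz=0$ for all extra rows $g$, and $z(L)=0$ for all bad lines $L$. For large $q$,
$$\dim Z\ge\tfrac34\varepsilon m-16q/\varepsilon-1\ge\varepsilon m/2.$$
For $z\in Z$, every leader satisfies $g_L^Tz=z(L)$, since the other rows belonging to $L$ are extra. By (5), the point $x=\mathbf 1_V/v+z$ is therefore feasible whenever
$$|z(L)|\le\frac{\varepsilon|L\cap V|}{8v}\quad\text{for every line }L\text{ that is not bad}.\tag{6}$$

*A feasible point far from the hull.* Let $\xi$ be a standard Gaussian vector in $Z$. The variance of $\xi(L)$ is at most $|L\cap V|$. Hence, outside an event of probability at most $2/m$,
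$$|\xi(L)|\le2\sqrt{|L\cap V|\ln m}\quad\text{for all lines }L.\tag{7}$$

The coordinates of $\xi$ have standard deviations $\sigma_j\le1$, with $\sum_j\sigma_j^2=\dim Z$. Thus $\mathbb E\|\xi\|_1\ge\sqrt{2/\pi}\,\dim Z$. Also $\mathbb E\|\xi\|_1^2\le m^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $\sqrt{2m}$ to $\mathbb E\|\xi\|_1$. For large $q$, some $\xi\in Z$ therefore satisfies both (7) and $\|\xi\|_1\ge\varepsilon m/3$.

Put
$$z=\frac{\varepsilon\sqrt{\mu/2}}{16\,v\sqrt{\ln m}}\ \xi.$$
A line that is not bad has $|L\cap V|\ge\mu/2$, so (7) implies (6). Let $c$ be the incidence vector of $\{j:z_j>0\}$. Since $\sum_jz_j=0$ and $\sqrt\mu/v\ge\sqrt{q+1}/m$, the feasible point $x=\mathbf 1_V/v+z$ satisfies
$$c^Tx\ \ge\ \frac{\|z\|_1}{2}\ \ge\ \frac{\varepsilon^2\sqrt{q+1}}{96\sqrt{2\ln m}}\ \ge\ \frac{\varepsilon^2m^{1/4}}{136\sqrt{\ln m}}.$$
□
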